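# Short Futures Make Low Logit Rank Language Models Learnable from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are trained on sampled text, but the known algorithms for learning models of low logit rank query the target on sequences of their own choosing. With samples alone, logit rank 2 already contains the noisy parity problem. We show that one structural property of the logit matrix removes this obstacle: linear relationships between histories that hold on short futures also hold, on average, on natural futures. Under this *transfer* property and a lower bound on token probabilities, we learn the model in KL divergence from i.i.d. samples. The running time is polynomial in the sequence length and exponential only in the length of the short futures. We assume no mixing or contraction, and we do not assume that the samples excite every direction of the state.

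As a consequence, every model of logit rank $d$ with inverse-polynomial token probabilities becomes learnable from samples after a small random perturbation. The time is polynomial when the vocabulary has size $d^{\Omega(1)}$, and quasi-polynomial for every vocabulary. Statistical query lower bounds show that the dependence on each structural parameter is of the right form.

## 1 Introduction

A theory of language modeling should explain why a long, strongly dependent sequence distribution can be learned by reading examples of it. Golowich, Liu and Shetty (2025a) proposed an attractive setting for such a theory. They arrange a model's logits in a matrix whose rows are histories and whose columns are futures, and they find that this matrix has low approximate rank for a range of modern language models. They also identify exact low rank with a simple generative model, the time-varying Input Switched Affine Network (ISAN).

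For learning from text, their conclusion is negative, since an ISAN of dimension 2 can generate a noisy parity. Their algorithm and its robust successor (Golowich et al., 2025b) therefore ask the target for its logits on chosen sequences. This models distillation and model stealing, but no such access is available in pre-training. A corpus typically contains a given long history at most once, with one continuation, so the corresponding entries of the logit matrix cannot be estimated by counting.

This paper gives a condition on the logit matrix under which samples suffice.

### 1.1 Transfer Across Futures

The condition comes from a second experiment of Golowich et al. (2025a, Section 3.2). They find that a linear combination of histories whose logits nearly cancel on nonsense futures tends to cancel on real futures as well. They use this for generation, and they ask how the effect depends on the length of the futures.

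Noisy parity lacks this property when the nonsense futures are short. Two histories of opposite parity have the same logits on every short future, and differ only at the last token of the sequence. We show that the property is enough for efficient learning.

> **If linear relationships between histories transfer from short futures to natural ones, and no token is too unlikely, then the model can be learned from samples in polynomial time.**

### 1.2 Our Contributions

**Learning from samples.** Suppose that relationships transfer from futures of length at most $k$, with errors amplified by at most $\kappa$, and that all token probabilities are at least $\mu$. Theorem 3.1 learns the distribution on length-$T$ sequences to KL error $\epsilon$ in time $\mathrm{poly}(T,\kappa,\mu^{-(k+1)},1/\epsilon)$. Transfer need only hold on average and up to a small additive error, so the exact logit rank may be exponential. To our knowledge, this is the first polynomial-time guarantee for learning ISANs with unknown, non-contracting dynamics from their own samples.

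**Generic models.** Theorem 3.2 shows that transfer holds after a small Gaussian perturbation of any bounded ISAN, with $k\le\lceil\log d/\log|\Sigma|\rceil$. In particular, the noisy parity instances do not remain hard under smoothing. Theorem 3.3 treats ISANs with random orthogonal transitions, which never forget their past. These are learnable in polynomial time even over a binary alphabet.

**Lower bounds.** Theorem 3.4 shows that, in the statistical query model, the dependence on $|\Sigma|^k$, on $\kappa$ and on $1/\mu$ cannot be made subpolynomial.

**Technique.** One can try to regress the logits at time $t$ on the estimated logits at time $t-1$. The resulting error bound is multiplied at every step, and so is exponential in $T$. Fitting all steps jointly is non-convex, and the samples need not identify the parameters even locally.

We show that transfer forces the logits along a sequence $z$ to solve an unknown linear system $G(z)R\approx0$ that is usually well conditioned. The gradient step $S\mapsto S-\eta\,G(z)^\top G(z)S$ is a linear function of features that the learner can compute. Linear regression therefore makes as much progress as this step, although $G$ is never found. The step passes information both forward and backward along the sequence. We train it on real prefixes completed by the current model, which keeps the features independent of the label noise. A leverage test then certifies the individual sequences on which the unknown equations hold. Together these steps restore the same accuracy after every token.

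### 1.3 Related Work

**Learning with queries.** Golowich et al. (2025a) learn exact ISANs from logit queries, and Golowich et al. (2025b) allow inverse-polynomial approximation error. Mahajan et al. (2023) and Liu and Moitra (2025) use conditional queries to learn models whose matrix of *probabilities* has low rank. The ISAN architecture is due to Foerster et al. (2017).

**Learning from samples.** The closest precedents are for hidden Markov models, where non-degeneracy excludes noisy parity and permits spectral learning (Mossel and Roch, 2005; Hsu et al., 2012), including in smoothed settings (Bhaskara et al., 2019). Transfer is a form of observability, an assumption used for POMDPs by Golowich et al. (2022). Spectral methods need future probabilities to be linear in a low-dimensional state, and the softmax of an ISAN destroys this linearity. Rabusseau et al. (2019) learn linear second-order recurrent networks from real-valued labels, and Cheng (2026) learns random automata from labelled words. Malach (2024) and Doron-Arad et al. (2026) study generators whose scores are linear in known features of the context, for which fitting is convex. Here the features are themselves unknown products of matrices.

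**Borrowed tools.** Describing a state by predictions of short futures goes back to Littman et al. (2001). Our regression rounds combine boosting (Friedman, 2001) with a learned unrolling of an iterative solver (Gregor and LeCun, 2010). They are similar in spirit to backward feature correction (Allen-Zhu and Li, 2023). The leverage test follows "knows what it knows" linear regression (Li et al., 2008), and our labels are a classical one-step correction. Lemma A.2 uses barycentric spanners (Awerbuch and Kleinberg, 2008), as do Liu and Moitra (2025) and Golowich et al. (2025b).

## 2 Setup and Notation

A language model $M$ is a distribution on $\Sigma^T$, where $|\Sigma|\ge2$. We write $M(h)$ for the probability of a prefix $h$, and $M(f\mid h)$ for the probability that $f$ follows it. Concatenation is written $h\circ f$ or $hf$, and Null is the empty string. Unmarked norms are Euclidean norms or operator norms.

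The model is **$\mu$-positive** if $M(a\mid h)\ge\mu$ for all histories $h$ and tokens $a$. Let $\Pi$ subtract the mean from a vector in $\mathbb R^\Sigma$; on a list of such vectors it acts on each one. The mean-centered logits are $L(h)=\Pi\log M(\cdot\mid h)$. For a $\mu$-positive model their entries lie in $[-b,b]$, where $b=\log(1/\mu)$.

The logit matrix at cut $t$ has one row $(L(hf))_{|f|\le T-1-t}$ for each $h\in\Sigma^t$. The model has **logit rank** at most $d$ if each of these matrices has rank at most $d$.

Fix $k\ge0$. For $0\le t\le T-1$, let $k_t=\min(k,T-1-t)$ and $P_t=\Sigma^{\le k_t}$.

**Definition 2.1 (Probes and records).** For $h\in\Sigma^t$, define
$$x(h)=(L(hf))_{f\in P_t},\qquad \phi(h)=(1,e_{h_1},\dots,e_{h_t}),$$
$$R(h)=\big(\phi(h),\,x(\mathrm{Null}),\,x(h_{1:1}),\dots,x(h_{1:t})\big),$$
where $e_a$ is the one-hot encoding of $a$. We call $x(h)$ the *probe vector* and $R(h)$ the *record* of $h$.

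We extend these maps linearly to formal combinations $v=\sum_h v_h\,h$ of histories of equal length, and set $v\circ f=\sum_h v_h\,(hf)$. For example, $L(v\circ f)=\sum_h v_hL(hf)$.

**Definition 2.2 (Transfer).** Let $\kappa\ge1$ and $\zeta\ge0$. The model has *$(k,\kappa,\zeta)$-transfer* if, for all $0\le t\le u\le T-1$ and all $v\in\mathbb R^{\Sigma^t}$,
$$\Big(\mathbb E_{z\sim M}\,\|L(v\circ z_{t+1:u})\|^4\Big)^{1/4}\le\kappa\,\big(\|R(v)\|+\zeta\|v\|_1\big).$$

Since $\|x(v)\|\le\|R(v)\|$, it is enough to verify the inequality with $x(v)$ in place of $R(v)$. That version compares natural futures with uniformly random short ones. It is a fourth-moment analogue of the matrix inequality in the generalization bound for Lingen (Golowich et al., 2025a).

Using the whole record makes the assumption weaker, because information that has appeared once may then stay hidden for any length of time. For instance, noisy copying has logits that are linear in $\phi$, so it has transfer with $k=0$. When $\zeta=0$, transfer for a $\mu$-positive model bounds the logit rank by the dimension of the record.

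**Definition 2.3 (Time-varying ISAN).** An ISAN of dimension $d$ consists of a vector $\omega(\mathrm{Null})\in\mathbb R^d$, transitions $A_{a,t}\in\mathbb R^{d\times d}$, and readouts $B_t\in\mathbb R^{\Sigma\times d}$. For $h\in\Sigma^t$,
$$M(\cdot\mid h)=\mathrm{softmax}(B_t\,\omega(h)),\qquad \omega(ha)=A_{a,t+1}\,\omega(h).$$
For $H\ge1$, it is *$H$-bounded* if the initial state, the readouts, and all products of consecutive transitions have norm at most $H$.

Every $\mu$-positive model of logit rank at most $d$ is an $H$-bounded ISAN of dimension $d$, with $H=\max(d,\,b\sqrt{d|\Sigma|})$ (Fact A.7).

## 3 Theoretical Results

Running times count real arithmetic operations, including exponentials and logarithms. All proofs are in Appendix A.

### 3.1 Learning from Samples

**Theorem 3.1 (Transfer implies learnability).** There are an absolute constant $C$ and an algorithm with the following guarantee. Given $k,\kappa,\mu$ and $\epsilon\in(0,1]$, put
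$$\Lambda=\frac{T\kappa}{\epsilon\,\mu^{k+1}}.$$
Let $M$ be $\mu$-positive with $(k,\kappa,\zeta)$-transfer for some $\zeta\le\Lambda^{-C}$. Using at most $\Lambda^C$ i.i.d. samples from $M$ and $\Lambda^C$ time, the algorithm outputs a language model $\widehat M$ with
$$\mathbb E\,D_{\mathrm{KL}}(M\,\|\,\widehat M)\le\epsilon.$$
The next-token probabilities of $\widehat M$ can be computed in time $\Lambda^C$.

The learner is improper: $\widehat M$ need not be a small ISAN.

### 3.2 Generic Models Have Transfer

**Theorem 3.2 (Smoothed models).** Take any $H$-bounded, $\mu$-positive ISAN of dimension $d$. Let $\delta\in(0,1)$ and
$$0<\sigma\le\frac{\sqrt\delta}{8dH^4T^{3/2}|\Sigma|^{1/2}}.$$
Add independent $\mathcal N(0,\sigma^2)$ noise to every entry of its transitions and readouts. Let $k\ge0$ be the least integer with $(|\Sigma|-1)|\Sigma|^k\ge d$. With probability at least $1-\delta$, the perturbed model is $(\mu/e^2)$-positive and has $(k,\kappa,0)$-transfer with
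$$\kappa=4H^2\Big(\frac{2T^2d^{3/2}}{\sigma\delta}\Big)^{k+1}.$$
It is then learnable from samples in time $\big(HdT/(\sigma\mu\delta)\big)^{O(k+1)}\epsilon^{-O(1)}$.

The exponent is constant when $|\Sigma|\ge d^{\Omega(1)}$, and it is $O(1+\log d)$ in every case. For random dynamics we obtain polynomial time over every alphabet.

**Theorem 3.3 (Random orthogonal models).** Let the transitions be independent Haar-random orthogonal matrices, and let $\|\omega(\mathrm{Null})\|\le1$. Fix any readouts whose rows have norm at most $\lambda$ and which satisfy $\|\Pi B_t\|_F\ge\gamma>0$. With probability at least $1-\delta$, the model has $(k,\kappa,0)$-transfer with
$$k=\lceil\log_{|\Sigma|}(4d^2T/\delta)\rceil,\qquad \kappa=\lambda\sqrt{2d|\Sigma|}/\gamma.$$
If $\lambda=O(\log|\Sigma|)$, it is then learnable from samples in time $\mathrm{poly}(d,T,|\Sigma|,1/\gamma,1/\delta,1/\epsilon)$.

### 3.3 Lower Bounds

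A statistical query algorithm (Kearns, 1998) submits functions $g:\Sigma^T\to[-1,1]$ and receives $\mathbb E_Mg$ up to an adversarial error $\tau$. Its *cost* is the larger of $1/\tau$ and the number of queries.

**Theorem 3.4 (Each parameter is needed).** Consider statistical query algorithms that learn to total variation distance $1/10$ with probability at least $1/2$. The following lower bounds hold for $\mu$-positive models of logit rank at most 2 with $(k,\kappa,0)$-transfer.

1. For $|\Sigma|$ a power of two, $T=k+1$, $\kappa=1$ and $\mu=\Theta(1/|\Sigma|)$, the cost is $\Omega(|\Sigma|^{k/3})$.
2. For $|\Sigma|=2$, $k=0$, $\mu=\Theta(1)$ and $\kappa=2^T$, the cost is $\Omega(\kappa^{1/3})$.
3. For $|\Sigma|=3$, $k=0$, $\kappa=O(T)$ and $\mu=\Theta(e^{-T})$, the cost is $\mu^{-\Omega(1)}$.

## 4 Conclusions

Low logit rank alone does not make a model learnable from text, but transfer from short futures does, and it holds generically. The result is theoretical. We have not optimized the exponent $C$, and the experiments of Golowich et al. (2025a) use nonsense futures as long as the real ones, so they do not establish our assumption for small $k$. Several questions remain.

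- How do $\kappa$ and $\zeta$ vary with $k$ in trained language models, and over the course of training?
- Can the allowed error $\zeta$ be raised to match the slow singular value decay seen in practice?
- Are smoothed ISANs over a binary alphabet learnable in fully polynomial time?
- Does gradient descent on the ordinary next-token loss succeed under transfer?

## A Deferred Proofs of Theoretical Results

### A.1 Conventions and Standard Facts

In Sections A.1–A.5, $M$ satisfies the hypotheses of Theorem 3.1. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. **These constants never depend on $\zeta$ or on the accuracy parameter $\theta$ chosen below.** Since $\Lambda\ge2$ and $|\Sigma|\le1/\mu$, records have dimension $\lesssim1$ and norm $\lesssim1$.

**Fact A.1.** Let $y,y'\in\mathbb R^\Sigma$, $p=\mathrm{softmax}(y)$ and $p'=\mathrm{softmax}(y')$.

1. $\|\log p-\log p'\|_\infty\le2\|y-y'\|_\infty$ and $D_{\mathrm{KL}}(p\|p')\le\frac12\|y-y'\|^2$.
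2. If $y,y'$ are centered and all entries of $p$ are at least $\mu$, then $\min(1,\|y-y'\|^2)\le2|\Sigma|\mu^{-2}D_{\mathrm{KL}}(p\|p')$.

*Proof.* Part 1 holds because log-sum-exp is 1-Lipschitz in $\ell_\infty$ and has Hessian at most the identity. For part 2, put $\Delta=\|p-p'\|_\infty$. Pinsker's inequality gives $D_{\mathrm{KL}}\ge2\Delta^2$, which settles the case $\Delta>\mu/2$. Otherwise $\|\log p-\log p'\|_\infty\le2\Delta/\mu$, and $y-y'=\Pi(\log p-\log p')$. ∎

We use the standard guarantee for stochastic convex optimization (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For convex, $\ell$-Lipschitz losses on a Euclidean ball of radius $D$, averaged projected stochastic gradient descent (SGD) on $N$ samples has expected excess loss at most $D\ell/\sqrt N$.

For $y\in\mathbb R^{P_t\times\Sigma}$, let $q_y$ be the distribution on $\Sigma^{k_t+1}$ that draws the token after a prefix $f$ from $\mathrm{softmax}(y_f)$. We also write $q_y(g)$ for the probability of a prefix $g$. Thus $q_{x(h)}(g)=M(g\mid h)$.

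### A.2 A Hidden Linear System

For a vector $E$ of the same shape as a record, let $E_s$ denote its $s$-th probe block, counting from 0. Let $E_{\le s}$ denote the coordinates that are present in the record of a length-$s$ history.

**Lemma A.2.** Suppose $\zeta>0$.

**(a)** For $1\le t\le T-1$ and $a\in\Sigma$, there is a matrix $W_{t,a}$ of norm $\lesssim1$ with $\|x(ha)-W_{t,a}R(h)\|\lesssim\zeta$ for all $h\in\Sigma^{t-1}$.

**(b)** For $0\le t\le T-1$, there are matrices $G(z)$, $z\in\Sigma^t$, with $\|G(z)R(z)\|\lesssim\zeta$. Both $G(z)$ and $G(z)^\top G(z)$ are linear functions of $\phi(z)$, with coefficients of norm $\lesssim1$.

**(c)** There is a function $K:\Sigma^{\le T-1}\to[1,\infty)$ that does not decrease when a string is extended and satisfies $\mathbb E_{z\sim M}K(z_{1:T-1})^4\lesssim1$, such that
$$\|E\|\le K(z)\,\|G(z)E\|$$
for every $z$ and every $E$ whose $\phi$-coordinates are zero.

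*Proof.* Let $N(v)=\|R(v)\|+\zeta\|v\|_1$, which is a norm. For $g\in P_u$, positivity gives
$$\Pr[z_{t+1:u+|g|}=fg]\ge\mu^k\Pr[z_{t+1:u}=f].$$
Apply transfer with endpoint $u+|g|$ and sum over $g\in P_u$. This gives
$$\mathbb E_{z\sim M}\|x(v\circ z_{t+1:u})\|^4\lesssim N(v)^4\qquad(v\in\mathbb R^{\Sigma^t},\ t\le u\le T-1).\tag{1}$$

*Part (a).* Each token has probability at least $\mu$, so (1) gives $\|x(v\circ a)\|\lesssim N(v)$. Each coordinate of $x(v\circ a)$ is therefore a linear functional of the pair $(R(v),\zeta v)$, of norm $\lesssim1$ with respect to $\|\cdot\|_2+\|\cdot\|_1$. By Hahn–Banach it equals $\langle\alpha,R(v)\rangle+\zeta\langle\alpha',v\rangle$ with $\|\alpha\|_2,\|\alpha'\|_\infty\lesssim1$. Use the vectors $\alpha$ as the rows of $W_{t,a}$, and take $v=h$.

*Part (b).* For $s\ge1$ and $a\in\Sigma$, consider the vectors $R(ha)$ for $h\in\Sigma^{s-1}$, together with $\zeta$ times each standard basis vector. Among these, choose the columns of a square matrix $V_{s,a}$ so as to maximize $|\det V_{s,a}|$. By Cramer's rule, $V_{s,a}^{-1}$ maps every one of the vectors to a vector with entries in $[-1,1]$.

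Put $Q_{s,a}=\zeta V_{s,a}^{-1}$. Then its entries lie in $[-1,1]$, and $\|Q_{s,a}R(ha)\|_\infty\le\zeta$. For a length-0 record $(c,y)$, put $Q_0(c,y)=y-c\,x(\mathrm{Null})$. Define
$$G(z)E=\big(Q_0E_{\le0},\ Q_{1,z_1}E_{\le1},\ \dots,\ Q_{t,z_t}E_{\le t}\big).$$
Each block of rows depends on at most one token. Hence $G(z)$ and $G(z)^\top G(z)$ are sums of terms that each depend on at most one token. This proves (b).

*Part (c).* Call a string $ha$ *selected* if its record was chosen as a column above. Let $\mathcal H_s\subseteq\Sigma^s$ consist of the selected strings of length $s$ and the length-$s$ prefixes of the selected strings of length $s+1$. Then $|\mathcal H_s|\lesssim1$.

Choose a basis $\{w^{s,i}\}_i$ of $\mathbb R^{\mathcal H_s}$ of maximum determinant subject to $N(w^{s,i})=1$. By Cramer's rule, each $w\in\mathbb R^{\mathcal H_s}$ has coefficients of magnitude at most $N(w)$ in this basis.

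Fix $z\in\Sigma^t$ and $E$, and put $\gamma=\|G(z)E\|$. The $\phi$-coordinates of $E$ vanish, so $\|E_{\le0}\|\le\gamma$. For $s\ge1$, expand $E_{\le s}=\zeta^{-1}V_{s,z_s}(Q_{s,z_s}E_{\le s})$ and separate the two kinds of columns. We obtain
$$E_{\le s}=R(v_s\circ z_s)+\xi_s,\qquad \zeta\|v_s\|_1\lesssim\gamma,\qquad\|\xi_s\|\le\gamma,\tag{2}$$
where $v_s\in\mathbb R^{\Sigma^{s-1}}$ and $v_s\circ z_s$ is supported on selected strings.

Set $w_0=v_1$, and $w_s=v_{s+1}-v_s\circ z_s$ for $1\le s<t$. Then $w_s$ is supported on $\mathcal H_s$. Since $R(h)$ is a subvector of $R(ha)$, equation (2) shows that $R(v_{s+1})$ and $R(v_s\circ z_s)$ are both within $\gamma$ of $E_{\le s}$. Hence $N(w_s)\lesssim\gamma$. The same bound holds for $s=0$, because $\|E_{\le0}\|\le\gamma$.

For $1\le u\le t$, telescoping gives
$$v_u\circ z_u=\sum_{s<u}w_s\circ z_{s+1:u}.$$
The last block of (2) now yields
$$\|E_u\|\le\gamma+\sum_{s<u}\|x(w_s\circ z_{s+1:u})\|\lesssim\gamma\Big(1+\sum_{s<u}\sum_i\|x(w^{s,i}\circ z_{s+1:u})\|\Big).$$
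So, for a suitable absolute constant $c$, we may take
$$K(z)=\Lambda^c\Big(1+\sum_{s<u\le|z|}\sum_i\|x(w^{s,i}\circ z_{s+1:u})\|\Big).$$
This function does not decrease under extension. The vectors $w^{s,i}$ do not depend on $z$, so (1) bounds its fourth moment. ∎

The objects $W_{t,a}$, $G$ and $K$ appear only in the analysis.

### A.3 Certifying Unknown Equations

Given $U\subseteq\Sigma^t$ and $\Phi:\Sigma^t\to\mathbb R^m$, the procedure $\mathsf{Certify}(U,\Phi)$ draws $n$ fresh length-$t$ prefixes $z^1,\dots,z^n$ from $M$. It returns the set
$$U'=\Big\{z\in U:\ \Phi(z)=\sum_ic_i\,\mathbf 1_U(z^i)\,\Phi(z^i)\text{ for some }c\text{ with }\|c\|\le1\Big\}.$$
For $z\in U$, membership in $U'$ is decided by solving a least-squares problem.

**Lemma A.3.** Let $U$, $\Phi$ and a linear map $F$ be random, but independent of $z^1,\dots,z^n$.

1. $\mathbb E\,M(U\setminus U')\le2m/n$.
2. Suppose $\mathbb E\sum_{z\in U}M(z)\min(1,\|F\Phi(z)\|^2)\le\eta^2$, and $n\eta^2<\beta<1$. Then, with probability at least $1-\beta$, every $z\in U'$ satisfies $\|F\Phi(z)\|\le\eta\sqrt{n/\beta}$.

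*Proof.* For part 1, draw one more prefix $z^{n+1}$, and let $\varphi_i=\mathbf 1_U(z^i)\Phi(z^i)$. Let $P$ be the orthogonal projection onto the row space of the matrix with columns $\varphi_1,\dots,\varphi_{n+1}$. Then
$$\varphi_i=\sum_jP_{ji}\varphi_j,\qquad\sum_{j\ne i}P_{ji}^2=P_{ii}-P_{ii}^2.$$
If $P_{ii}\le1/2$, it follows that $\varphi_i$ is a combination of the other columns with squared coefficient norm $P_{ii}/(1-P_{ii})\le1$. Since $\operatorname{tr}P\le m$, at most $2m$ indices have $P_{ii}>1/2$. Exchangeability gives the claim.

For part 2, Markov's inequality shows that with probability at least $1-\beta$,
$$\sum_{i\le n}\min(1,\|F\varphi_i\|^2)\le n\eta^2/\beta<1.$$
On this event no term is truncated, and the claim follows from Cauchy–Schwarz. ∎

### A.4 The Algorithm

Let $m\lesssim1$ bound the dimensions of all feature vectors below. Set
$$\beta=\frac{\epsilon}{18bT^2},\qquad n=\lceil2m/\beta\rceil,\qquad\theta=\Lambda^{-C_0},\qquad J=\lceil\theta^{-2}\rceil.$$
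Here $C_0$ is a large absolute constant, chosen last. Note that $n\lesssim1$ and $1/\beta\lesssim1$. We will take $C\ge6C_0$. Transfer is preserved when $\zeta$ increases, so we may assume $\zeta=\theta^6$.

To *fit* a matrix means to run SGD on fresh samples until the expected excess loss is at most $\theta^{12}$. The domain is a Frobenius ball of radius $\Lambda^c$, where the absolute constant $c$ is large enough to include the comparison matrices in Lemmas A.4 and A.6. All features and labels below have norm $\lesssim1$, so a fit uses $\lesssim\theta^{-24}$ samples. The map $\mathrm{clip}_r$ truncates probe coordinates to $[-r,r]$.

Stage $t$ constructs a predictor $\hat x(z)$ for all $z\in\Sigma^t$, with entries in $[-b,b]$, and a certified set $\mathcal G_t\subseteq\Sigma^t$. Let $\widehat R(h)$ be the record formed with $\hat x$ in place of $x$, and let
$$\widehat M(\cdot\mid h)=\mathrm{softmax}(\hat x(h)_{\mathrm{Null}}).$$

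**Algorithm 1.** Run the following stage for $t=0,\dots,T-1$, and then output $\widehat M$.

**Step 1 (Extend).** Let $U=\mathcal G_{t-1}\circ\Sigma$ and $\Psi(z)=e_{z_t}\otimes\widehat R(z_{1:t-1})$. For $t=0$, use $U=\{\mathrm{Null}\}$ and $\Psi=1$. Fit $\widehat W$ to the convex loss
$$W\mapsto\mathbb E_{w\sim M}\big[-\mathbf 1_U(w_{1:t})\log q_{W\Psi(w_{1:t})}(w_{t+1:t+k_t+1})\big].$$
Set $U'=\mathsf{Certify}(U,\Psi)$. Define the initial estimate of the record by
$$S^0(z)=\Big(\phi(z),\ \hat x(\mathrm{Null}),\dots,\hat x(z_{1:t-1}),\ \mathrm{clip}_b\big(\Pi\widehat W\Psi(z)\big)\Big).$$
Its block $S^0_s(z)$ depends only on $z_{1:s}$.

**Step 2 (Revise).** For $0\le s\le t$, generate an *example $(z,y)$ for block $s$* as follows. Draw $w\sim M$ and set $z_{1:s}=w_{1:s}$. Generate $z_{s+1:t}$ from $\widehat M(\cdot\mid z_{1:s})$ using independent randomness. The label is computed from the real continuation of $w$:
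$$y=\Pi\big(S^0_s(z)+I\big),\qquad I_{f,a}=\frac{\mathbf 1[w_{s+1:T}\text{ begins with }fa]}{q_{S^0_s(z)}(fa)}\quad(f\in P_s,\ a\in\Sigma).$$
Write $\mathbb E_s$ for expectation over this example, and define
$$\mathcal E(S)=\sum_{s=0}^t\mathbb E_s\big[\mathbf 1_{U'}(z)\,\|S_s(z)-y\|^2\big].$$
For $j=0,\dots,J-1$, fit $\Theta_j$ to the convex loss $\Theta\mapsto\mathcal E\big(S^j+\Theta(\phi\otimes S^j)\big)$, where $\Theta$ changes only probe coordinates. Then set
$$S^{j+1}=\mathrm{clip}_{2\Lambda^3}\big(S^j+\Theta_j(\phi\otimes S^j)\big).$$

**Step 3 (Certify).** Choose $S$ uniformly from $S^0,\dots,S^{J-1}$. Set $\mathcal G_t=\mathsf{Certify}(U',\phi\otimes S)$ and $\hat x(z)=\mathrm{clip}_b(S_t(z))$.

**Bounded labels.** A softmax of numbers in $[-b,b]$ has entries at least $\mu^2/|\Sigma|\ge\mu^3$. Hence $0\le I_{f,a}\le\Lambda^3$, and the entries of every label lie in $[-2\Lambda^3,2\Lambda^3]$.

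**Running time.** Evaluating $\hat x(z)$ calls earlier predictors only on prefixes of $z$. Computing them in order takes at most $T(J+1)$ matrix-vector products. Testing membership in $\mathcal G_t$ takes at most $2T$ least-squares computations in addition. Training and evaluation therefore take time $\mathrm{poly}(\Lambda,1/\theta)$.

### A.5 Analysis

Call stage $t$ *successful* if
$$\|\hat x(z)-x(z)\|\le K(z)\,\theta^3\qquad\text{for all }z\in\mathcal G_t.\tag{3}$$
Fix $t$, and condition on an outcome of the earlier stages in which all of them were successful. Every proper prefix of a string in $U$ belongs to the certified set of its length, so (3) applies to it.

We first show that Step 1 achieves (3) up to a factor $\Lambda^{O(1)}$. Steps 2 and 3 then gain a factor $\theta$, which pays for this loss.

**Lemma A.4 (Extension).** With probability at least $1-\beta$,
$$\|S^0(z)-R(z)\|\lesssim K(z)\,\theta^3\qquad\text{for all }z\in U'.\tag{4}$$

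*Proof.* Let $W^\star$ have blocks $\Pi W_{t,a}$ for $a\in\Sigma$; for $t=0$, let $W^\star=x(\mathrm{Null})$. Lemma A.2(a) and (3) give
$$\|W^\star\Psi(z)-x(z)\|\lesssim K(z)\,\theta^3\qquad(z\in U).\tag{5}$$
By the chain rule, the loss in Step 1 is a constant plus
$$\sum_{z\in U}M(z)\sum_{f\in P_t}M(f\mid z)\,D_{\mathrm{KL}}\Big(\mathrm{softmax}(x(z)_f)\ \Big\|\ \mathrm{softmax}\big((W\Psi(z))_f\big)\Big).$$
At $W^\star$ this expression is $\lesssim\theta^6$, by Fact A.1(1), (5), and the moment bound on $K$. Its expected value at $\widehat W$ is therefore also $\lesssim\theta^6$. Since $M(f\mid z)\ge\mu^k$, Fact A.1(2) gives
$$\mathbb E\sum_{z\in U}M(z)\min\big(1,\|\Pi\widehat W\Psi(z)-x(z)\|^2\big)\lesssim\theta^6.$$
By (5), the same bound holds with $W^\star\Psi(z)$ in place of $x(z)$.

Apply Lemma A.3 to $F=\Pi\widehat W-W^\star$; its condition $n\eta^2<\beta$ holds for large $C_0$. With probability at least $1-\beta$, we get $\|F\Psi(z)\|\lesssim\theta^3$ on $U'$. Together with (5), this bounds the error in the last block, since clipping cannot increase it. The earlier blocks are covered by (3). ∎

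From now on, condition also on an outcome of Step 1 satisfying (4). Let $\nu_s$ be the law of $z$ in an example for block $s$, restricted to $U'$ without renormalizing:
$$\nu_s(z)=\mathbf 1_{U'}(z)\,M(z_{1:s})\,\widehat M(z_{s+1:t}\mid z_{1:s}).$$
Let $\bar y_s(z)=\mathbb E_s[y\mid z]$. Then $\mathcal E(S)$ is a constant plus
$$\mathcal D(S)=\sum_{s=0}^t\sum_z\nu_s(z)\,\|S_s(z)-\bar y_s(z)\|^2.$$

Call a string $z$ *stable* if $K(z)\le\theta^{-2}$. By Markov's inequality, the unstable strings of length $t$ have $M$-mass $\lesssim\theta^8$.

**Lemma A.5 (The examples are nearly unbiased).** For each $0\le s\le t$:

1. Every stable $z\in U'$ has $\nu_s(z)=(1+\alpha_s(z))M(z)$ with $|\alpha_s(z)|\le4T\theta\le1/2$.
2. The unstable strings have $\nu_s$-mass $\lesssim\theta^8$.
3. Every $z\in U'$ has $\|\bar y_s(z)-x(z_{1:s})\|\lesssim K(z)^2\theta^6$.

Moreover, $\mathcal D(S^0)\lesssim\theta^6$.

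*Proof.* After a stable, certified prefix, (3) bounds the logit error by $\theta$. By Fact A.1(1), the next-token probabilities of $\widehat M$ and $M$ then agree within a factor $e^{2\theta}$. Prefixes of a stable string are stable, so multiplying these factors proves part 1.

For part 2, map each unstable $z\in U'$ to its shortest unstable prefix $h$. All proper prefixes of $h$ are stable and certified. So an example for block $s$ begins with $h$ with probability at most $e^{2T\theta}M(h)\le2M(h)$. These strings $h$ form a prefix-free set, and all their extensions are unstable. Summing over $h$ gives at most twice the $M$-mass of the unstable strings.

For part 3, put $h=z_{1:s}$ and
$$u_{f,a}=\log M(fa\mid h)-\log q_{S^0_s}(fa).$$
Given $h$, the real continuation of $w$ is independent of $z$. Hence $\mathbb E_s[I_{f,a}\mid z]=e^{u_{f,a}}$. Both probabilities in the definition of $u_{f,a}$ lie in $[\Lambda^{-3},1]$, so
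$$|e^{u_{f,a}}-1-u_{f,a}|\le\Lambda^3u_{f,a}^2.$$
By Fact A.1(1) and (4), $|u_{f,a}|\le2(k+1)\|S^0_s-x(h)\|_\infty\lesssim K(z)\theta^3$.

Centering over $a$ removes all terms that depend only on $f$. Therefore $\Pi u=x(h)-\Pi S^0_s$, and
$$\bar y_s=\Pi S^0_s+\Pi e^u=x(h)+\Pi(e^u-1-u).$$
This proves part 3.

Finally, by parts 1 and 3 and by (4), the stable strings contribute $\lesssim\mathbb E_M[K^2\theta^6+K^4\theta^{12}]\lesssim\theta^6$ to $\mathcal D(S^0)$. By part 2 and boundedness, the unstable strings contribute $\lesssim\theta^8$. ∎

Define the mean squared residual of the hidden system:
$$\mathrm{Res}(S)=\sum_{z\in U'}M(z)\,\|G(z)S(z)\|^2.$$
Equation (4) gives only $\mathrm{Res}(S^0)\lesssim\theta^6$. The next lemma is the main step of the proof.

**Lemma A.6 (Revision).** The function $S$ chosen in Step 3 satisfies $\mathbb E\,\mathrm{Res}(S)\lesssim\theta^8$.

*Proof.* Choose $1\le\Gamma\lesssim1$ with $\|G(z)\|\le\Gamma$ for all $z$, and put $\eta=1/(4\Gamma^2)$. Let $S$ be any one of the iterates. Put $\rho(z)=G(z)S(z)$, and let $g(z)$ be $G(z)^\top\rho(z)$ with its $\phi$-coordinates set to zero. Define
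$$S^+=S-\eta g.$$
By Lemma A.2(b), $S^+=S+\Theta^\star(\phi\otimes S)$ for a matrix $\Theta^\star$ of norm $\lesssim1$ that does not depend on $z$. So $S^+$ is one of the candidates in the regression.

*Progress made by $S^+$.* Expanding the squares gives
$$\mathcal D(S)-\mathcal D(S^+)=\sum_z\sum_s\nu_s(z)\Big(2\eta\langle S_s-\bar y_s,g_s\rangle-\eta^2\|g_s\|^2\Big).\tag{6}$$
All vectors here have norm $\lesssim1$, because the iterates are clipped. By Lemma A.5(2), the unstable strings contribute $\lesssim\theta^8$ in absolute value.

Fix a stable $z\in U'$, and omit it from the notation. The vector $S-R$ has zero $\phi$-coordinates, so
$$\sum_s\langle S_s-R_s,g_s\rangle=\langle G(S-R),\rho\rangle=\|\rho\|^2-\langle GR,\rho\rangle.$$
Write $(1+\alpha_s)(S_s-\bar y_s)=(S_s-R_s)+(R_s-\bar y_s)+\alpha_s(S_s-\bar y_s)$ and use $\|g\|\le\Gamma\|\rho\|$. This gives
$$\sum_s(1+\alpha_s)\langle S_s-\bar y_s,g_s\rangle\ \ge\ \|\rho\|^2-\Delta\|\rho\|\ \ge\ \tfrac12\|\rho\|^2-\tfrac12\Delta^2,$$
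where
$$\Delta=\|GR\|+\Gamma\Big(\sum_s\|R_s-\bar y_s\|^2\Big)^{1/2}+4T\theta\,\Gamma\Big(\sum_s\|S_s-\bar y_s\|^2\Big)^{1/2}.$$
We also have
$$\eta^2\sum_s(1+\alpha_s)\|g_s\|^2\le2\eta^2\Gamma^2\|\rho\|^2=\tfrac\eta2\|\rho\|^2.$$
Hence this string contributes at least $M(z)\big(\frac\eta2\|\rho\|^2-\eta\Delta^2\big)$ to (6).

We bound the three terms of $\Delta$ using, in order, Lemma A.2(b), Lemma A.5(3), and the inequality $M\le2\nu_s$ on stable strings in $U'$. The result is
$$\sum_{z\in U'\text{ stable}}M(z)\,\Delta(z)^2\lesssim\zeta^2+\theta^{12}\,\mathbb E_MK^4+\theta^2\mathcal D(S).$$
The unstable strings contribute $\lesssim\theta^8$ to $\mathrm{Res}(S)$. Therefore
$$\mathrm{Res}(S)\le\frac2\eta\big(\mathcal D(S)-\mathcal D(S^+)\big)+\Lambda^{O(1)}\big(\theta^2\mathcal D(S)+\theta^8\big).\tag{7}$$

*Progress made by regression.* The entries of $\bar y_s$ lie in $[-2\Lambda^3,2\Lambda^3]$, so clipping does not increase $\mathcal D$. Both $\Theta=0$ and $\Theta=\Theta^\star$ are feasible. Hence
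$$\mathbb E\big[\mathcal D(S^{j+1})\mid S^j\big]\le\min\big(\mathcal D(S^j),\ \mathcal D((S^j)^+)\big)+\theta^{12}.$$
The first term of the minimum gives $\mathbb E\,\mathcal D(S^j)\le\mathcal D(S^0)+J\theta^{12}\lesssim\theta^6$ for all $j$. The second gives, by telescoping,
$$\frac1J\sum_{j<J}\mathbb E\big[\mathcal D(S^j)-\mathcal D((S^j)^+)\big]\le\frac{\mathcal D(S^0)}J+\theta^{12}\lesssim\theta^8.$$
Averaging (7) over $j$ completes the proof. ∎

**Proof of Theorem 3.1.** By Lemma A.2(b), $G(z)S(z)$ is a fixed linear function of $\phi(z)\otimes S(z)$. Lemmas A.6 and A.3 therefore show that, with probability at least $1-\beta$,
$$\|G(z)S(z)\|\lesssim\theta^4\qquad\text{for all }z\in\mathcal G_t.$$
We also have $\|G(z)R(z)\|\lesssim\zeta=\theta^6$. Applying Lemma A.2(c) to $E=S(z)-R(z)$ gives
$$\|S(z)-R(z)\|\le\Lambda^{c_1}\theta^4K(z)\qquad\text{for all }z\in\mathcal G_t.$$
The constant $c_1$ is absolute. It does not depend on $C_0$, and it does not grow with $t$, because the earlier stages entered the argument only through (3). Taking $C_0\ge c_1$ gives (3) for stage $t$. By induction, all stages are successful with probability at least $1-2T\beta$.

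Whether or not the stages succeed, Lemma A.3(1) gives
$$\mathbb E\,M(\Sigma^t\setminus\mathcal G_t)\le4Tm/n\le2T\beta\qquad\text{for every }t.$$
By the chain rule,
$$D_{\mathrm{KL}}(M\|\widehat M)=\sum_{t=0}^{T-1}\sum_{z\in\Sigma^t}M(z)\,D_{\mathrm{KL}}\big(M(\cdot\mid z)\,\|\,\widehat M(\cdot\mid z)\big).$$
If all stages are successful and $z\in\mathcal G_t$, the inner divergence is at most $K(z)^2\theta^6/2$. In every case it is at most $3b$, since $\widehat M$ is $\mu^3$-positive. Thus
$$\mathbb E\,D_{\mathrm{KL}}(M\|\widehat M)\le\Lambda^{O(1)}\theta^6+3bT\cdot4T\beta\le\frac\epsilon3+\frac{2\epsilon}3$$
for large $C_0$. Finally, choose $C\ge6C_0$ large enough to cover the running time. ∎

### A.6 Transfer in Generic Models

The following is the construction of Golowich et al. (2025a, Theorem 4.3), carried out with a well-conditioned basis.

**Fact A.7.** A $\mu$-positive model of logit rank at most $d$ is an $H$-bounded ISAN of dimension $d$, with $H=\max(d,\,b\sqrt{d|\Sigma|})$.

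*Proof.* At each cut $t$, choose histories $h_i$ whose rows form a basis of maximum volume for the row space. Let $\omega(h)$ be the coordinates of row $h$ in this basis, padded with zeros. By Cramer's rule, $\omega(h)\in[-1,1]^d$.

Let $A_{a,t+1}$ have columns $\omega(h_ia)$, and let $B_t$ have columns $L(h_i)$, again padded with zeros. These matrices realize $M$, because both $L(h)$ and the row of $ha$ are subvectors of the row of $h$. The product of the transitions along a nonempty future $f$ has columns $\omega(h_if)$, so its norm is at most $d$. The entries of $B_t$ lie in $[-b,b]$. ∎

For an ISAN and $t+j\le T-1$, define $O_{t,0}=\Pi B_t$, and let $O_{t,j}$ be the vertical stack of the matrices $O_{t+1,j-1}A_{a,t+1}$ over $a\in\Sigma$. Then $O_{t,j}\,\omega(v)$ lists the vectors $L(v\circ f)$ with $|f|=j$. In particular,
$$\|R(v)\|\ge\|O_{t,k}\,\omega(v)\|\qquad\text{if }t+k\le T-1.\tag{8}$$
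At all other cuts, every future belongs to $P_t$, and the transfer inequality holds with constant 1.

**Proof of Theorem 3.2.** *Norms and positivity.* At most $2T|\Sigma|d^2$ entries are perturbed. By Markov's inequality, with probability at least $1-\delta/2$, every perturbation matrix has norm at most
$$\Delta=2\sigma d\sqrt{T|\Sigma|/\delta}\le\frac1{4TH^4}.$$
Expand a product of perturbed transitions according to the positions of the noise factors. It differs from the original product by at most
$$\sum_{j\ge1}\binom Tj H^{j+1}\Delta^j\le2TH^2\Delta.$$
So all perturbed products and readouts have norm at most $2H$. Each uncentered logit changes by at most $2H^2\Delta+2TH^4\Delta\le1$, which gives $(\mu/e^2)$-positivity. We also have $\|L(v\circ f)\|\le4H^2\|\omega(v)\|$ for every $f$.

*A singular value bound.* We use a weak form of a bound of Sankar et al. (2006). Put $\delta'=\delta/(2T^2)$ and $s_0=\sigma\delta'/d^{3/2}$. Let $X$ be an $r\times r$ matrix, $r\le d$, equal to a fixed matrix plus independent $\mathcal N(0,\sigma^2)$ entries.

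The distance of a given row from the span of the others is below $\sigma\delta'/d$ with probability at most $\delta'/d$, by the bound on the Gaussian density. The inverse squares of these distances sum to $\|X^{-1}\|_F^2$. Hence the least singular value of $X$ is at least $s_0$ with probability at least $1-\delta'$.

*Growth of the observed subspace.* Let $d_j=\min(d,(|\Sigma|-1)|\Sigma|^j)$. We show by induction on $j$ that, in the perturbed model, the $d_j$-th singular value of $O_{t,j}$ is at least $s_0^{j+1}$. Each pair $(t,j)$ adds failure probability at most $\delta'$.

For $j=0$, write $\Pi B_t$ in an orthonormal basis of the mean-zero vectors, and apply the preceding bound to a $d_0\times d_0$ submatrix.

For $j\ge1$, condition on $O_{t+1,j-1}$, which is independent of the transitions $A_{a,t+1}$. By induction, there is a matrix $Y$ with $d_{j-1}$ orthonormal rows such that $\|O_{t+1,j-1}w\|\ge s_0^j\|Yw\|$ for all $w$. The stack of the matrices $YA_{a,t+1}$ is a fixed matrix plus independent $\mathcal N(0,\sigma^2)$ entries. It has $|\Sigma|d_{j-1}\ge d_j$ rows and $d\ge d_j$ columns. Applying the bound to a $d_j\times d_j$ submatrix completes the induction.

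There are at most $T^2$ pairs $(t,j)$, and $d_k=d$. So, with probability at least $1-\delta/2$, equation (8) gives $\|R(v)\|\ge s_0^{k+1}\|\omega(v)\|$ at every cut where it applies. This proves transfer with $\kappa=4H^2s_0^{-(k+1)}$. The running time follows from Theorem 3.1. ∎

**Proof of Theorem 3.3.** Define
$$C_{t,j}=\frac{O_{t,j}^\top O_{t,j}}{|\Sigma|^j\,\|\Pi B_{t+j}\|_F^2}.$$
These matrices are positive semidefinite, have trace 1, and satisfy
$$C_{t,j}-\frac{I_d}d=\frac1{|\Sigma|}\sum_aA_{a,t+1}^\top\Big(C_{t+1,j-1}-\frac{I_d}d\Big)A_{a,t+1}.$$
Given $C_{t+1,j-1}$, the summands are independent and have mean zero. Each has the same Frobenius norm as $C_{t+1,j-1}-I_d/d$. By induction,
$$\mathbb E\,\|C_{t,k}-I_d/d\|_F^2\le|\Sigma|^{-k}\le\frac\delta{4d^2T}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $C_{t,k}\succeq I_d/(2d)$ for all $t\le T-1-k$. Equation (8) then gives $\|R(v)\|\ge\gamma\|\omega(v)\|/\sqrt{2d}$.

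By orthogonality, $\|L(v\circ f)\|\le\lambda\sqrt{|\Sigma|}\,\|\omega(v)\|$ for every $f$. This proves transfer with the stated $\kappa$.

All states have norm at most 1, so the model is $\mu$-positive with $\mu=e^{-2\lambda}/|\Sigma|$. Since $|\Sigma|^{k+1}\le4d^2T|\Sigma|^2/\delta$, the quantity $\mu^{-(k+1)}$ is polynomial when $\lambda=O(\log|\Sigma|)$. Now apply Theorem 3.1. ∎

### A.7 Lower Bounds

**Proof of Theorem 3.4.** We use the orthogonality argument for parities (Kearns, 1998). Let $\Sigma=\mathbb F_2^j$ and $\mathrm{sgn}(a)=(-1)^{a_1}$. For $u\in\Sigma^{T-1}$ and $|h|\le T-1$, put $\chi_u(h)=(-1)^{\langle u_{1:|h|},h\rangle}$.

Let $D_u$ draw $T-1$ uniform tokens $h$, followed by a token with logits $\chi_u(h)\,\mathrm{sgn}(a)$. Its density relative to the uniform distribution is
$$1+\tanh(1)\,\chi_u(h)\,\mathrm{sgn}(a).$$
There are $N=|\Sigma|^{T-1}$ such distributions, at pairwise total variation distance $\tanh(1)/2>0.38$. By Bessel's inequality, for any query $g$, at most $4/\tau^2$ values of $u$ satisfy $|\mathbb E_{D_u}g-\mathbb E_{\mathrm{unif}}g|>\tau/2$.

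Suppose each model $M_u$ is within total variation distance $\min(\tau/4,\,0.01)$ of $D_u$. Fix the random seed of an algorithm making $Q$ queries, and answer each query with its uniform mean. These answers are valid for all but $4Q/\tau^2$ values of $u$. The resulting output is within $1/10$ of at most one $M_u$.

Against an oracle that gives the uniform mean whenever it is valid, the success probability averaged over $u$ is therefore at most $(4Q/\tau^2+1)/N$. Success probability $1/2$ forces cost $\Omega(N^{1/3})$. We may assume that $N$ is large and $\tau\ge N^{-1/3}$, since otherwise this bound is immediate. It remains to choose the models.

1. Take $M_u=D_u$ and $T=k+1$. Every future belongs to $P_t$, so $\kappa=1$ suffices. All token probabilities are $\Theta(1/|\Sigma|)$.

2. Take $j=1$. After a history $h$, use logits $\lambda_{|h|}\chi_u(h)\,\mathrm{sgn}(a)$, where $\lambda_t=2^{-T}$ for $t<T-1$ and $\lambda_{T-1}=1$. Then $\|L(v\circ f)\|\le2^T\|L(v)\|$ for all $v$ and $f$. The distance to $D_u$ is $O(T2^{-T})$.

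3. Take $j=1$ and add a third token, which $\chi_u$ treats as 0. Use uncentered logits $(0,0,-T+\chi_u(h))$ when $|h|<T-1$, and $(\chi_u(h),-\chi_u(h),-T)$ when $|h|=T-1$. Then
$$L(h)=\Pi(0,0,-T)+\chi_u(h)\,p_{|h|}$$
for fixed vectors $p_t$ of norm $\Theta(1)$. The record $R(v)$ contains both $\sum_hv_h$ and $L(v)$, so $|\sum_hv_h\chi_u(h)|\le O(T)\|R(v)\|$. It follows that $\|L(v\circ f)\|\le O(T)\|R(v)\|$ for every $f$. The least token probability is $\Theta(e^{-T})$, and the distance to $D_u$ is $O(Te^{-T})$.

In cases 2 and 3 we have $N=2^{T-1}$, so the distances are below $\min(\tau/4,\,0.01)$ for large $T$. In all three cases, a row of the logit matrix depends on the history only through $\chi_u(h)$. The logit rank is therefore at most 2. ∎
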